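\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\LARGE\bf Recurrence and Exact Strong-coupling Exponents for Discrete-time\\ Phase-coupled Oscillators with Noisy Coupling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines where a network of discrete-time phase oscillators with random coupling weights spends its time. The graph is connected, the coupling function is odd and vanishes only at $0$ and $\pi$, and the weights are i.i.d.\ in time with a positive continuous density, for instance a Gaussian one. First, for frequency differences without atoms, we show that every set of positive volume is ultimately stochastically phase-cohesive. This removes the conditions on the gain $\kappa$, the sampling time $\tau$ and the mean weights from a theorem of Jafarian, Mamduhi and Johansson. Second, assuming non-identical frequencies, simple zeros of the coupling function and exponential moments, we find the exact exponents of return times and stationary probabilities as $\kappa\to\infty$ and $\kappa\tau\to0$. The fraction of time spent outside the in-phase set is $\kappa^{-(c+o(1))/(\kappa\tau)}$. The constant $c$ is explicit, and it is positive if and only if the signed Laplacian of the mean weights is positive definite on the relative phases. A counterexample shows that the assumption of simple zeros cannot be dropped. Third, for identical frequencies, Gaussian weights, simple zeros and small $\kappa\tau$, the same Laplacian condition gives almost sure phase-locking from all but finitely many initial relative phases, on every connected graph.
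\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:int}
\noindent Networks of phase oscillators serve as models of power grids, neuronal populations and distributed clocks. A basic requirement on such a network is phase-cohesiveness: the phases of neighbors should stay close \cite{dorfler}. When the coupling weights and the frequencies are subject to unbounded noise, no small set of relative phases is invariant, and the requirement has to be stated in probabilistic terms.

One may ask that the relative phases return to the desired set with probability one. One may also ask that they spend almost all of their time there. The second property is the harder one to establish. Even identical oscillators with positive weights can have stable configurations that are far from synchrony, such as twisted states on a cycle \cite{wiley}. Noise moves the network between these configurations, and the question is which of them prevails.

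We answer this question for strong coupling. Noise in a weight has no effect when the relative phase on that edge is $0$ or $\pi$. Hence there are finitely many \emph{binary states} at which all of the coupling noise vanishes. We show that, whenever one of them is linearly stable, the stable binary states hold the process far longer than any other configuration, and we compute the exponent of the holding time.

\subsection{Related works}
The closest work is that of Jafarian, Mamduhi and Johansson \cite{jmj}, which extends their study of trees \cite{jmj19}. The model and the notions of cohesiveness used here are theirs. Their main result \cite[Theorem~1]{jmj} concerns Gaussian weights whose means have a common sign. It asserts recurrence to an in-phase set (positive means) or an anti-phase set (negative means), under a lower bound on the gain and an upper bound on the sampling time. In the first case the means must also be large relative to the standard deviation. The time spent in these sets is not estimated.

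Blessing Neam\c{t}u et al.\ \cite{rough} prove local exponential synchronization of identical Kuramoto oscillators under small rough multiplicative noise, and treat balanced signed graphs. Ba\v{c}i\'c et al.\ \cite{bacic} give conditions for the existence of locked states when positive weights are known only within intervals. Without noise, almost global synchronization depends on the graph. It holds for good expanders \cite{abdalla} and fails with high probability for random cubic graphs \cite{carvallo}. The idea that random interactions can remove unwanted equilibria on the circle appears in the gossip algorithm described by Sarlette and Sepulchre \cite{sarlette}. Signed Laplacians are a standard test for the local stability of binary states; see, e.g., \cite{allibhoy}.

Our method builds on several known ideas. Comparing attractors through the cost of controlled paths is due to Freidlin and Wentzell \cite{fw}. It was applied to stochastic gradient descent in \cite{azizian}, where the energy levels are defined by variational problems over paths. Power laws and power-type Lyapunov functions for multiplicative noise go back to Kesten \cite{kesten} and to Baxendale and Stroock \cite{bs}, and a logarithmic escape barrier was derived for a diffusion model of stochastic gradient descent in \cite{mori}. Our controllability lemma is an orbit argument in the manner of \cite{sussmann}; linear networks controlled through their edge weights are studied in \cite{costello}.

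\subsection{Main contributions}
Throughout, the weights have a positive continuous density.\\[1mm]
First, we prove that ultimate stochastic phase-cohesiveness holds for every set of positive volume, whatever the gain and the mean weights, under a non-resonance condition that is also necessary (Theorem~\ref{th1}). In the setting of \cite{jmj} this condition holds for every sampling time. The argument is short, and it shows that recurrence cannot distinguish the in-phase set from any other set of positive volume.\\[1mm]
Second, and this is our main result, we attach an explicit index to each binary state and prove that these indices give the exact exponents of return times and stationary probabilities for large $\kappa$ and small $\kappa\tau$ (Theorem~\ref{th2}). This requires simple zeros of the coupling function, exponential moments and non-identical frequencies. The graph, the signs of the means and the correlations between edges are arbitrary. We deduce a necessary and sufficient condition for concentration on the in-phase set with a positive exponent, as well as anti-phase and two-cluster counterparts of the sufficient part (Corollary~\ref{co1}).\\[1mm]
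Third, we construct a coupling function with a degenerate zero for which the in-phase conditions of \cite[Theorem~1]{jmj} hold, while the process spends almost all of its time in the anti-phase set (Proposition~\ref{pr1}).\\[1mm]
Fourth, for identical frequencies, Gaussian weights, simple zeros and small $\kappa\tau$, we prove that the Laplacian condition gives almost sure phase-locking from every non-binary initial state (Theorem~\ref{th3}).

\subsection{Outline}
Section~\ref{sec:pre} introduces the model and Section~\ref{sec:pf} states the problems. Sections~\ref{sec:noise} and~\ref{sec:id} treat non-identical and identical frequencies, and Section~\ref{sec:cl} concludes. The appendices contain the proofs.\\[1mm]
\noindent{\bf Notation:} For a vector, $|\cdot|$ is the Euclidean norm, and for an angle it is the geodesic distance to $0$. We put $s^+=\max(s,0)$. The vector of ones is $\one$ and the indicator vector of a node set $I$ is $\one_I$. Probability and expectation for the process started at $x$ are $\Pb_x$ and $\E_x$. The letter $C$ denotes finite constants, which may change from line to line and do not depend on $\kappa$, $\tau$ or the initial state.

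%=====================================================================
\section{Model and Preliminaries}\label{sec:pre}
Let $G$ be a simple undirected graph with $n\geq2$ nodes and $m$ edges. As in \cite{jmj}, the phases evolve modulo $2\pi$ by
\begin{equation}\label{eq:model}
\begin{aligned}
\theta_i(k+1)={}&\theta_i(k)+\tau\tilde\omega_i(k)\\
&-\kappa\tau\sum_{j\sim i}\alpha_{ij}(k)\Psi\big(\theta_i(k)-\theta_j(k)\big).
\end{aligned}
\end{equation}
Here $\kappa>0$ is the gain, $\tau>0$ is the sampling time, and $\tilde\omega(k)\in\R^n$ is the vector of frequencies. The weights $\alpha_{ij}(k)=\alpha_{ji}(k)$ form a vector $\alpha(k)\in\R^m$. We write $h=\kappa\tau$.

\begin{assumption}\label{as1}
The function $\Psi$ is odd, $2\pi$-periodic, of class $C^1$, and positive on $(0,\pi)$.
\end{assumption}

A function that is negative on $(0,\pi)$ is covered by changing the signs of $\Psi$ and $\alpha$.

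\begin{assumption}\label{as2}
The graph $G$ is connected. Each of the sequences $\alpha(k)$ and $\tilde\omega(k)$ is i.i.d., and they are independent of each other and of the initial state. The vector $\alpha(k)$ has a continuous, strictly positive density on $\R^m$.
\end{assumption}

Independent normal weights of variance $\sigma^2>0$, as in \cite{jmj}, have such a density.

\subsection{Preliminaries}
\subsubsection*{Graph theory}
Orient the edges, and let $b_e$ be the column of the incidence matrix $B$ for the edge $e$. Let $H=\one^\perp$, and put $u_e=b_e^\top u$. The vectors $b_e$ of any spanning tree form a basis of $H$. Laplacians are always regarded as symmetric operators on $H$, and $L\succ0$ means positive definiteness there.

The relative phases live on the flat $(n-1)$-dimensional torus
\[
X=\R^n/(2\pi\Z^n+\R\one),
\]
which is a quotient of $H$ by a lattice. Its distance is $d$ and its normalized volume is $\vol$. A point $x\in X$ is determined by the angles $x_e=b_e^\top x$ modulo $2\pi$. Let $\xi(k)$ be the orthogonal projection of $\tilde\omega(k)$ on $H$. The relative phase process is
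\begin{equation}\label{eq:rel}
\Theta(k+1)=\Theta(k)+hF(\Theta(k))\alpha(k)+\tau\xi(k),
\end{equation}
where $F(x)v=-\sum_e v_e\Psi(x_e)b_e$ for $v\in\R^m$.

\subsubsection*{Markov chains}
Let $P^k(x,\cdot)$ be the $k$-step kernel of \eqref{eq:rel}, and let $T_A=\min\{k\geq1:\Theta(k)\in A\}$. We use Doeblin's theorem \cite[Chs.~16--17]{mt}. If $P^{l}(x,\cdot)\geq\delta\vol(\cdot)$ for all $x$, with $\delta>0$, then there is a unique stationary law $\nu$, and
\[
|P^k(x,A)-\nu(A)|\leq(1-\delta)^{\lfloor k/l\rfloor}
\]
for all $x$ and all Borel sets $A$. Moreover, from every initial state, the fraction of time spent in $A$ converges almost surely to $\nu(A)$.

%=====================================================================
\section{Problem formulation}\label{sec:pf}
\subsection{Stochastic phase-cohesiveness}
The following notions are taken from \cite{jmj}.

\begin{definition}
The process is \emph{stochastically phase-cohesive} with respect to $A$ if $\Pb_x(T_A<\infty)=1$ for all $x\in X$. It is \emph{ultimately} so if, in addition, $\sup_{x\in A}\E_x[T_A]<\infty$.
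\end{definition}

\subsection{In-phase and anti-phase sets}
The set of binary states is
\[
Z=\{z\in X: z_e\in\{0,\pi\}\text{ for all }e\}.
\]
It is a subgroup of $X$ with $2^{n-1}$ elements. For $z\in Z$ and $0<\gamma<\pi$, let
\[
S_z(\gamma)=\{x\in X:|x_e-z_e|\leq\gamma\text{ for all }e\}.
\]
The in-phase set is $S_0(\gamma)$. The anti-phase set consists of the points with $|x_e|\geq\gamma_{\max}$ for all $e$, where $0<\gamma_{\max}<\pi$. If $G$ is bipartite, it equals $S_{z^\pi}(\pi-\gamma_{\max})$, where $z^\pi$ is the binary state with angle $\pi$ on every edge.

\subsection{Problem statement}
Consider normal weights with variance $\sigma^2$ and means in $[\mu_m,\mu_M]$. The in-phase part of \cite[Theorem~1]{jmj} requires $\mu_m>\sigma\sqrt{2/\pi}$, an upper bound on $\tau$, and
\begin{equation}\label{eq:old}
\kappa>\frac{\max_{i,j}\E|\tilde\omega_i-\tilde\omega_j|}{(\mu_m-\sigma\sqrt{2/\pi})\,\Psi(\gamma)\,\lambda_{\rm tree}},
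\end{equation}
where $\lambda_{\rm tree}$ is the least algebraic connectivity of a spanning tree of $G$.

\begin{problem}\label{p1}
Decide which of these conditions are needed for phase-cohesiveness. For a given set $A$, estimate the return time and the fraction of time spent in $A$ from above and from below.
\end{problem}

\begin{problem}\label{p2}
For identical frequencies, decide when the relative phases converge to a binary state almost surely.
\end{problem}

%=====================================================================
\section{Oscillators in an uncertain network}\label{sec:noise}
\subsection{Markov properties}
We begin with the qualitative part of Problem~\ref{p1}.

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\kappa,\tau>0$. Suppose that, for some edge $(i,j)$,
\begin{equation}\label{eq:nr}
\Pb\big(\tau(\tilde\omega_i-\tilde\omega_j)\notin\pi\Z\big)>0.
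\end{equation}
Then there is $\delta>0$, depending on $\kappa$ and $\tau$, such that $P^{m+1}(x,\cdot)\geq\delta\vol(\cdot)$ for all $x$. Hence the process has a unique stationary law $\nu$. It is ultimately stochastically phase-cohesive with respect to every Borel set $A$ of positive volume, and
\begin{equation}\label{eq:ret}
\sup_{x\in X}\E_x[T_A]\leq\frac{m+1}{\delta\vol(A)}.
\end{equation}
If \eqref{eq:nr} fails on every edge, the process started in $Z$ never leaves $Z$.
\end{theorem}

\begin{remark}
In \cite{jmj} the frequency noises are independent with continuous laws, so \eqref{eq:nr} holds for every $\tau$. For $\sigma>0$, Theorem~\ref{th1} therefore gives the conclusions of \cite[Theorem~1 and Corollary~1]{jmj} with no condition on $\kappa$, $\tau$ or the means, provided that the target set has positive volume. The in-phase set always does. The anti-phase set does exactly when the strict inequalities $|x_e|>\gamma_{\max}$ are feasible. This proviso is necessary, because from almost every initial state a given null set is never visited (Appendix~\ref{ap:th1}). Theorem~\ref{th1} also shows that an anti-phase set of positive volume is recurrent when the means are positive. The transience asserted in \cite[Example~1 and the proof of Theorem~1]{jmj} therefore does not hold. None of our proofs relies on \cite{jmj}.
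\end{remark}

\subsection{Return times and stationary probabilities}
The quantitative part of Problem~\ref{p1} needs two more assumptions.

\begin{assumption}\label{as3}
The zeros of $\Psi$ are simple, that is, $\Psi'(0)>0>\Psi'(\pi)$. The function $\Lambda(\zeta)=\log\E[\ex^{\zeta^\top\alpha}]$ is finite on $\R^m$.
\end{assumption}

\begin{assumption}\label{as4}
We have $\Pb(\xi\neq0)>0$, and $\E[\ex^{a|\xi|}]<\infty$ for some $a>0$.
\end{assumption}

Assumption~\ref{as4} allows independent Gaussian frequencies, and also constant frequencies that are not all equal. Let $\mu=\E[\alpha]$. For $z\in Z$, $v\in\R^m$ and $u\in H$, define
\[
L_z(v)=\sum_e v_e\Psi'(z_e)b_eb_e^\top,\quad
q_z(u)=\big(-\Psi'(z_e)u_e^2\big)_{e},
\]
so that $q_z(u)^\top v=-u^\top L_z(v)u$. The \emph{index} of $z$ is
\begin{equation}\label{eq:index}
c_z=\sup\Big\{p\geq0:\max_{u\in H,\,|u|=1}\Lambda\big(p\,q_z(u)\big)\leq0\Big\}.
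\end{equation}
For independent normal weights of variance $\sigma^2$, we have $\Lambda(\zeta)=\mu^\top\zeta+\sigma^2|\zeta|^2/2$, and hence
\begin{equation}\label{eq:gauss}
c_z=\min_{u\in H,\,|u|=1}\frac{2\big(\sum_e\mu_e\Psi'(z_e)u_e^2\big)^+}{\sigma^2\sum_e\Psi'(z_e)^2u_e^4}.
\end{equation}

\begin{lemma}\label{le:index}
Under Assumptions~\ref{as1}--\ref{as3}, $c_z$ is finite. The maximum in \eqref{eq:index} is negative for $0<p<c_z$ and positive for $p>c_z$. Moreover, $c_z>0$ if and only if $L_z(\mu)\succ0$.
\end{lemma}

The following example explains the meaning of the index.

\begin{example}
Take two oscillators with $\alpha\sim\mathcal N(\mu,\sigma^2)$ and $\mu>0$, and let $s=\Psi'(0)$. In the linearization at $0$, the coupling multiplies the relative phase by $1-2hs\alpha$ at each step. As $h\to0$,
\[
\E\big[|1-2hs\alpha|^{p/h}\big]\to\exp(-2ps\mu+2p^2s^2\sigma^2).
\]
The limit is below one exactly when $0<p<\mu/(s\sigma^2)$, and this threshold is the value of $c_0$ in \eqref{eq:gauss}. Thus the coupling contracts moments up to an order of about $c_0/h$.
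\end{example}

Call a Borel set $A\subset X$ \emph{regular} if it has non-empty interior and its boundary contains no binary state. If $n=2$, we also require $A=-A$. The sets $S_z(\gamma)$ and their complements are regular. Put
\[
c(A)=\max\{c_z:z\in A\cap Z\},\qquad N=\frac{\log\kappa}{\kappa\tau},
\]
with $c(A)=0$ if $A\cap Z=\emptyset$. Our main result is the following.

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1}--\ref{as4} hold, let $A$ be regular, and let $\eta>0$. There are $\kappa_0>1$ and $h_0>0$ such that, whenever
\[
\kappa\geq\kappa_0\qquad\text{and}\qquad\tau\leq h_0/\kappa,
\]
the stationary law $\nu$ is unique and
\begin{subequations}
\begin{align}
\Big|\frac1N\log\sup_{x\in X}\E_x[T_A]-c(X\setminus A)\Big|&\leq\eta,\label{eq:m1}\\
\Big|\frac1N\log\nu(A)+c(X)-c(A)\Big|&\leq\eta.\label{eq:m2}
\end{align}
\end{subequations}
\end{theorem}

No relation between the rates at which $\kappa\to\infty$ and $\kappa\tau\to0$ is required. The exponents do not depend on the law of the frequencies, and they depend on $\Psi$ only through $\Psi'(0)$ and $\Psi'(\pi)$. In particular, twisted states do not affect them.\\[1mm]
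\noindent{\bf Sketch of the proof:} Regarded as controls, the weights can steer the relative phases throughout $X\setminus Z$, up to sign if $n=2$. Leaving any non-binary configuration therefore has probability at least $\ex^{-C/h}=\ex^{-o(N)}$. Near a stable binary state $z$, the frequencies keep the process at a distance of order $1/\kappa$. To escape, it must multiply this distance by a factor of order $\kappa$. A Lyapunov function and a constant tilt of the weights give matching bounds, which show that each factor $\ex$ costs about $\ex^{-c_z/h}$. The complete proof is in Appendices~\ref{ap:aux} and~\ref{ap:th2}.

\subsection{Positive, negative and mixed mean values}
Call $z\in Z$ \emph{preferred} if $L_z(\mu)\succ0$ and $L_{z'}(\mu)$ has a negative eigenvalue for every other $z'\in Z$. Let $L_\mu=B\diag(\mu)B^\top$ be the signed Laplacian of the mean weights.

\begin{lemma}\label{le:pref}
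Under Assumptions~\ref{as1}--\ref{as3}, $z$ is preferred in each of the following cases:
\begin{itemize}
\item[(a)] $z=0$ and $L_\mu\succ0$;
\item[(b)] $G$ is bipartite, $z=z^\pi$ and $-L_\mu\succ0$;
\item[(c)] $\mu_e>0$ when $z_e=0$, and $\mu_e<0$ when $z_e=\pi$;
\item[(d)] $\Psi'(\pi)=-\Psi'(0)$ and $L_z(\mu)\succ0$.
\end{itemize}
\end{lemma}

\begin{corollary}\label{co1}
Let Assumptions~\ref{as1}--\ref{as4} hold and let $0<\gamma<\pi$. Limits are taken as $\kappa\to\infty$ and $\kappa\tau\to0$.
\begin{enumerate}
\item If $z$ is preferred, then $c_z>0$ and
\begin{align*}
1-\nu(S_z(\gamma))&=\kappa^{-(c_z+o(1))/(\kappa\tau)},\\
\sup_x\E_x[T_{S_z(\gamma)}]&=\kappa^{o(1)/(\kappa\tau)}.
\end{align*}
\item For arbitrary means, $1-\nu(S_0(\gamma))=\kappa^{-(c_0+o(1))/(\kappa\tau)}$, and $c_0>0$ if and only if $L_\mu\succ0$.
\item For independent normal weights with variance $\sigma^2$ and means in $[\mu_m,\mu_M]\subset(0,\infty)$,
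\[
\frac{\mu_m}{\sigma^2\Psi'(0)}\leq c_0\leq\frac{2\mu_M}{\sigma^2\Psi'(0)}.
\]
\end{enumerate}
\end{corollary}

Thus the in-phase set prevails however large the variance is, and some of the means may be negative. The bounds in the third statement do not involve the graph. On a tree, any choice of non-zero means falls under case (c) for some $z$. The resulting two-cluster behavior was considered in \cite[Proposition~1]{jmj} for paths with means of equal magnitude.

\begin{example}
Let $G$ be a triangle, $\Psi=\sin$ and $s>0$. For the means $(1,1,-s)$, the quadratic form of $L_\mu$ is $u_1^2+u_2^2-s(u_1+u_2)^2$ in the first two edge variables. Hence $c_0>0$ exactly when $s<1/2$. Now take the means $(-1,-1,-s)$ with $s<1/2$. They are all negative, and the anti-phase set has positive volume if $\gamma_{\max}<2\pi/3$. Nevertheless, by case (d), the stationary law concentrates at the state with edge angles $(\pi,\pi,0)$, which lies outside that set.
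\end{example}

\subsection{Coupling functions with a degenerate zero}
The condition on the zeros of $\Psi$ cannot be omitted from Theorem~\ref{th2} or Corollary~\ref{co1}.

\begin{proposition}\label{pr1}
Let $n=2$, and let $\alpha\sim\mathcal N(1,1)$, $\tilde\omega_1\sim\mathcal N(2,\frac12)$ and $\tilde\omega_2\sim\mathcal N(1,\frac12)$ be independent. There are a function $\Psi$ satisfying Assumption~\ref{as1}, with $\Psi'(0)>0=\Psi'(\pi)$, and gains $\kappa_j\to\infty$, such that for each $j\geq1$ and $\kappa=\kappa_j$,
\[
\lim_{\tau\to0}\nu\big(|\theta_1-\theta_2|\geq\pi-4\cdot10^{-j}\big)=1.
\]
\end{proposition}

Here $\mu_m=1>\sigma\sqrt{2/\pi}$, and \eqref{eq:old} holds for large $j$. The in-phase conditions of \cite{jmj}, even when met with an arbitrarily large margin, therefore do not imply that the process is usually in phase.

%=====================================================================
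\section{Oscillators with identical frequencies}\label{sec:id}
We turn to Problem~\ref{p2}. If $\xi=0$, then every binary state is a fixed point of \eqref{eq:rel}, so these initial states have to be excluded. No other exclusion is needed.

\begin{theorem}\label{th3}
Let Assumptions~\ref{as1}--\ref{as3} hold, let $\alpha$ be a Gaussian vector, and let $\xi=0$. There is $h_0>0$ such that the following statements hold for $\kappa\tau\leq h_0$, every $z\in Z$, and every initial state $x\notin Z$:
\begin{enumerate}
\item if $z$ is preferred, then almost surely $\Theta(k)\to z$ exponentially fast;
\item if $L_z(\mu)$ has a negative eigenvalue, then $\Pb_x(\Theta(k)\to z)=0$.
\end{enumerate}
In particular, the network locks in phase with probability one if $L_\mu\succ0$, and with probability zero if $L_\mu$ has a negative eigenvalue.
\end{theorem}

The result applies to long cycles and to connected random cubic graphs, where the noiseless Kuramoto model has other stable states \cite{wiley,carvallo}. The convergence rate is asymptotic, and the transient may be long.

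%=====================================================================
\section{Conclusions}\label{sec:cl}
For weights with a positive continuous density and non-resonant frequencies, stochastic phase-cohesiveness holds for every set of positive volume. Sets differ in the time that the process spends in them. Under simple zeros and exponential moments, we found the exact exponent of this time for strong coupling and fast sampling on every connected graph. For the in-phase set, the exponent is positive exactly when the mean Laplacian is positive definite. With Gaussian weights and identical frequencies, this condition gives almost sure phase-locking from non-binary states for small $\kappa\tau$.

The exponents are explicit, but the constants $\delta$, $\kappa_0$ and $h_0$ come from compactness arguments, and we have not estimated their dependence on $n$. If all indices vanish, Theorem~\ref{th2} does not locate the stationary law. Deterministic weights, and the Bernoulli weights also studied in \cite{jmj}, are not covered by Assumption~\ref{as2}.

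%=====================================================================
\appendices
\section{Proof of Theorem~\ref{th1}}\label{ap:th1}
\begin{IEEEproof}
Call an edge $e$ \emph{active} at $x$ if $\Psi(x_e)\neq0$. Suppose that $e$ is active at $\Theta(k)$, and that $e'$ equals $e$ or shares a node with it. Then $b_{e'}^\top b_e\neq0$. Given $\Theta(k)$ and $\xi(k)$, the next angle on $e'$ is thus a non-constant affine function of $\alpha(k)$, and it avoids $\pi\Z$ almost surely. So active edges stay active and activate their neighbors. Since $G$ is connected, from any $x\notin Z$ all edges are active at all times $k\geq m-1$.

From a point of $Z$, the process leaves $Z$ in one step with probability $q=\Pb(\tau\xi\notin Z)$. This is positive exactly when \eqref{eq:nr} holds on some edge, which proves the last assertion. Assume now that $q>0$, and put
\[
X_j=\{x:\min_e|\Psi(x_e)|>1/j\}.
\]
We have shown that $\lim_jP^m(x,X_j)\geq q$ for every $x$. For fixed noise, $\Theta(m)$ is continuous in $\Theta(0)$, so $P^m(\cdot,X_j)$ is lower semicontinuous by Fatou's lemma. The open sets $\{x:P^m(x,X_j)>q/2\}$ increase with $j$ and cover $X$. By compactness one of them equals $X$. Fix that $j$.

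Choose a spanning tree. For $x\in X_j$, the restriction of $hF(x)$ to the weights of the tree is a linear bijection onto $H$. This map and its inverse are bounded uniformly in $x\in X_j$. The density of $\alpha$ is bounded below on bounded sets. Integrating the remaining weights over $[0,1]$, we see that the density of $hF(x)\alpha$ is bounded below on a bounded fundamental domain of $X$, uniformly in $x\in X_j$. Volume is invariant under the translation by $x+\tau\xi$. Hence $P(x,\cdot)\geq\delta'\vol$ on $X_j$ for some $\delta'>0$, and $P^{m+1}(x,\cdot)\geq\delta\vol$ on $X$ with $\delta=q\delta'/2$.

Doeblin's theorem now applies. Also, whatever the past, each block of $m+1$ steps ends in $A$ with probability at least $\delta\vol(A)$. This gives \eqref{eq:ret}.

Finally, suppose that all edges are active at $x$, which is the case for almost every $x$. They remain active, so every transition has a density, and a given null set is almost surely not visited at any time $k\geq1$.
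\end{IEEEproof}

\section{Proofs of Lemmas~\ref{le:index} and~\ref{le:pref}}
\begin{IEEEproof}[Proof of Lemma~\ref{le:index}]
For a unit vector $u\in H$ we have $q_z(u)\neq0$. As $\alpha$ has full support, $g_u(p)=\Lambda(p\,q_z(u))$ is strictly convex and tends to $\infty$ as $p\to\infty$. Also, $g_u(0)=0$ and $g_u'(0)=-u^\top L_z(\mu)u$. These facts and the compactness of the unit sphere give the first two assertions. If $L_z(\mu)\succ0$, then $g_u'(0)$ is negative uniformly in $u$, and $g_u''$ is uniformly bounded on $[0,1]$. Hence $c_z>0$. Otherwise $g_u'(0)\geq0$ for some $u$, so $g_u>0$ on $(0,\infty)$ and $c_z=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:pref}]
In each case $L_z(\mu)\succ0$. Any other binary state is $z'=z+\pi\one_I$ for a non-empty proper node set $I$. Let $u$ be the projection of $\one_I$ on $H$. Summing over the edges that leave $I$, we get
\begin{align*}
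u^\top L_z(\mu)u&=\textstyle\sum\mu_e\Psi'(z_e)>0,\\
u^\top L_{z'}(\mu)u&=\textstyle\sum\mu_e\Psi'(z_e+\pi).
\end{align*}
Each term of the second sum is a negative multiple of the corresponding term of the first. In cases (a), (b) and (d), the multiple is the same for all edges. In case (c), every term of the first sum is positive. So the second sum is negative.
\end{IEEEproof}

\section{Lemmas~\ref{le:ctrl}--\ref{le:trap}: Statements and Proofs}\label{ap:aux}
In this appendix, Assumptions~\ref{as1}--\ref{as3} hold and $\E[\ex^{a|\xi|}]<\infty$. The case $\xi=0$ is allowed, except in Lemma~\ref{le:esc}.

A \emph{control} is a piecewise constant function $v:[0,t]\to\R^m$ with $t>0$ and finitely many pieces. Its \emph{cost} is
\[
J(v)=\int_0^t\Lambda^*(v(s))\,ds,\quad\Lambda^*(w)=\sup_\zeta\{\zeta^\top w-\Lambda(\zeta)\}.
\]
Since $\alpha$ has full support, the supremum is attained for every $w$, at the point where $\nabla\Lambda(\zeta)=w$. So every control has finite cost. The function $\Lambda^*$ is convex and non-negative, and $\Lambda^*(\mu)=0$. We use the two control systems
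\begin{equation}\label{eq:ctrl}
\dot x=F(x)v\ \text{ on }X,\qquad\dot y=-L_z(v)y\ \text{ on }H.
\end{equation}
An open subset of $X$ or $H$ is \emph{admissible} if it is non-empty and, when $n=2$, invariant under a change of sign.

\begin{lemma}\label{le:ctrl}
The first system in \eqref{eq:ctrl} can be steered from any $x\notin Z$ into any admissible open set. The same holds for the second system from any $y\neq0$.
\end{lemma}

\begin{IEEEproof}
The flows of the vector fields $\Psi(x_e)b_e$ generate a group of $C^1$ diffeomorphisms of $X\setminus Z$. Each element of the group is realized by a control. If some edges are active at $x$ and some are not, then an active edge $e$ shares a node with an inactive edge $e'$. A short motion along the field of $e$ activates $e'$ and keeps the active edges active. Hence every orbit contains a point at which all edges are active.

At such a point, the fields of a spanning tree form a basis of $H$. By the inverse function theorem, applied to the composition of their flows, the orbit contains a neighborhood of the point. The group acts transitively on the orbit by homeomorphisms, so the orbit is open. As the orbits partition $X\setminus Z$, each connected component lies in one orbit. There is one component if $n\geq3$. If $n=2$ there are two, and they are exchanged by $x\mapsto-x$.

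For the second system, repeat the argument on $H\setminus\{0\}$ with the fields $y_eb_e$, calling $e$ active when $y_e\neq0$.
\end{IEEEproof}

Given $z\in Z$, write $\Theta(k)=z+Y(k)$, where $Y(k)\in H$ has the increments in \eqref{eq:rel} and is not reduced modulo the lattice. For a start near $z$ we take $|Y(0)|=d(\Theta(0),z)$. For a scale $\rho\in(0,1]$, the process $y=Y/\rho$ satisfies
\begin{equation}\label{eq:scaled}
y(k+1)=y(k)+h\big[f_\rho(y(k))\alpha(k)+\beta\xi(k)\big],
\end{equation}
where $f_\rho(y)=F(z+\rho y)/\rho$ and $\beta=1/(\kappa\rho)$. If $\xi=0$, we set $\beta=0$. The maps $f_\rho$ vanish at $0$ and have a common Lipschitz constant. As $\rho\to0$, we have $f_\rho(y)v\to-L_z(v)y$ uniformly on bounded sets.

The next lemma is the usual change-of-measure lower bound of large deviation theory \cite{fw}. We need it uniformly in the scale.

\begin{lemma}\label{le:track}
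Fix a control $v$ on $[0,t]$, numbers $R,\delta,\eta>0$, and a Borel set $D$ with $p_D=\Pb(\xi\in D)>0$. Let $\xi_D=\E[\xi\mid\xi\in D]$ and $k_1=\lceil t/h\rceil$, and let $\phi$ solve
\[
\dot\phi=f_\rho(\phi)v+\beta\xi_D,\qquad\phi(0)=y(0).
\]
For all small $h$, uniformly in $\rho\leq1$, $\beta\leq1$ and $|y(0)|\leq R$,
\[
\Pb\big(|y(k_1)-\phi(t)|<\delta\big)\geq p_D^{k_1}\,\ex^{-(J(v)+\eta)/h}.
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\xi(k)\in D$ for all $k<k_1$, which accounts for the first factor. Choose $\zeta_k$ with $\nabla\Lambda(\zeta_k)=v(kh)$. Let $\mathsf Q$ have density $\ex^{\mathcal L}$ with respect to the conditioned law, where
\[
\mathcal L=\sum_{k<k_1}\big(\zeta_k^\top\alpha(k)-\Lambda(\zeta_k)\big).
\]
Under $\mathsf Q$, the vectors $\alpha(k)$ and $\xi(k)$ are independent, with means $v(kh)$ and $\xi_D$ and with bounded variances.

Let $\bar y$ solve \eqref{eq:scaled} with the noise replaced by these means. It is the Euler scheme for $\phi$, so it is bounded and $|\bar y(k_1)-\phi(t)|\leq Ch$. The quantity $d_k=\E_{\mathsf Q}|y(k)-\bar y(k)|^2$ satisfies $d_0=0$ and
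\[
d_{k+1}\leq(1+Ch)d_k+Ch^2,
\]
so $d_{k_1}\leq Ch$. Moreover, $h\mathcal L$ has mean $J(v)+O(h)$ and variance $O(h)$ under $\mathsf Q$. By Chebyshev's inequality, the event that $|y(k_1)-\phi(t)|<\delta$ and $h\mathcal L\leq J(v)+\eta/2$ has $\mathsf Q$-probability at least $1/2$ for small $h$. Its probability under the conditioned law is then at least $\frac12\ex^{-(J(v)+\eta/2)/h}$, which suffices.
\end{IEEEproof}

\begin{lemma}\label{le:cover}
Let $K\subset H$ be compact, let $O\subset H$ be open, and let $0<J_0\leq\infty$. Suppose that the second system in \eqref{eq:ctrl} can be steered from each point of $K$ into $O$ at a cost less than $J_0$. Then there are $J_1<J_0$, $r_0>0$ and $C$ with the following property. If $h,\rho,\beta\leq r_0$, then for each $y(0)\in K$ there is a non-random $k\in[1,C/h]$ with
\[
\Pb(y(k)\in O)\geq\ex^{-J_1/h}.
\]
The same holds for the first system lifted to $H$, with $z=0$, $\rho=1$ and $h,\beta\leq r_0$.
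\end{lemma}

\begin{IEEEproof}
A control that steers a point into $O$ steers a neighborhood of that point into a compact subset of $O$. Finitely many such neighborhoods cover $K$. So finitely many controls suffice, and the end points are at distance at least $2\delta$ from $H\setminus O$ for some $\delta>0$. Take $D=H$ in Lemma~\ref{le:track}. By Gronwall's inequality, if $r_0$ is small, then $\phi(t)$ is within $\delta$ of the corresponding end point of \eqref{eq:ctrl}. Now apply Lemma~\ref{le:track} to each of the controls, with $\eta$ small.
\end{IEEEproof}

Let $K\subset X\setminus Z$ be compact and let $O\subset X$ be admissible. Lemmas~\ref{le:ctrl} and~\ref{le:cover}, with $J_0=\infty$, give
\begin{equation}\label{eq:move}
\Pb_x(T_O\leq C/h)\geq\ex^{-C/h},\qquad x\in K,
\end{equation}
for small $h$ and large $\kappa$. If $\xi=0$, no condition on $\kappa$ is needed. We often use that $1/h=N/\log\kappa=o(N)$ as $\kappa\to\infty$.

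Suppose that the largest eigenvalue $\lambda$ of $-L_z(v)$ is positive, for some $v\in\R^m$. Let $\Pi$ be the orthogonal projection on its eigenspace, and put
\begin{equation}\label{eq:cone}
\begin{aligned}
\mathcal C&=\{y\neq0:|y-\Pi y|\leq|\Pi y|\},\\
\mathcal C^\circ&=\{y:|y-\Pi y|<|\Pi y|\}.
\end{aligned}
\end{equation}
Since $L_z(v)$ is symmetric, the map $\ex^{-tL_z(v)}$ multiplies $|\Pi y|$ by $\ex^{\lambda t}$, and it multiplies $|y-\Pi y|$ by at most $\ex^{\lambda't}$ for some $\lambda'<\lambda$. For $t>0$ it therefore maps $\mathcal C$ into $\mathcal C^\circ$.

\begin{lemma}\label{le:esc}
Let Assumption~\ref{as4} hold and let $p>c_z$. There are $r>0$, $C$ and a compact set $K\subset X\setminus Z$ such that, for large $\kappa$ and small $h$,
\[
\Pb_x(T_K\leq CN)\geq\ex^{-pN}\quad\text{whenever }d(x,z)\leq r.
\]
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{le:index}, there is a unit vector $u$ such that $\zeta=p\,q_z(u)$ satisfies $\Lambda(\zeta)>0$. Put $v=\nabla\Lambda(\zeta)$, and let $\lambda$ be the largest eigenvalue of $-L_z(v)$. Then
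\[
p\lambda\geq\zeta^\top v=\Lambda^*(v)+\Lambda(\zeta)>\Lambda^*(v)\geq0.
\]
So $\lambda>0$, and there is $\eta\in(0,\lambda)$ with
\[
p_1:=\frac{\Lambda^*(v)+\eta}{\lambda-\eta}<p.
\]
With the cones \eqref{eq:cone}, define the admissible set
\[
O=\{y\in\mathcal C^\circ:\ex^{\lambda-\eta}<|\Pi y|<\ex^{2\lambda}\}.
\]
We apply Lemma~\ref{le:cover} twice with this target. First, the unit sphere can be steered into $O$ at finite cost, by Lemma~\ref{le:ctrl}. Second, the constant control $v$ on $[0,1]$ steers the compact set $\{y\in\mathcal C:|\Pi y|=1\}$ into $O$ at cost $\Lambda^*(v)$. Choose $r\leq1$ below both values of $r_0$, and so small that
\[
K=z+\{Y:r\leq|Y|\leq2\ex^{2\lambda}r\}
\]
does not meet $Z$. The escape has three stages.

\emph{Stage 1.} Suppose that $|Y|<1/(\kappa r)$; otherwise skip this stage. Choose a closed ball $D$ with $0\notin D$ and $p_D>0$, so that $\xi_D\neq0$. Apply Lemma~\ref{le:track} with $\rho=1/\kappa$, $\beta=1$, the zero control, $t=4/(r|\xi_D|)$ and $\delta=1/r$. Then $\phi(t)=y(0)+t\xi_D$. With probability at least $\ex^{-C/h}$, after at most $C/h$ steps, we have $2/r\leq\kappa|Y|\leq6/r$. For large $\kappa$ this implies $1/(\kappa r)\leq|Y|\leq r$.

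\emph{Stage 2.} Take $\rho=|Y|\in[1/(\kappa r),r]$, so that $\beta\leq r$. With probability at least $\ex^{-C/h}$, after at most $C/h$ steps, $Y$ lies in $\rho O$. In particular, $Y\in\mathcal C$ and $|\Pi Y|\geq1/(\kappa r)$.

\emph{Stage 3.} As long as $|\Pi Y|\leq r$, take $\rho=|\Pi Y|$. With probability at least $\ex^{-(\Lambda^*(v)+\eta)/h}$, after at most $C/h$ steps, $Y$ lies in $\rho O$. Each success keeps $Y$ in $\mathcal C$ and multiplies $|\Pi Y|$ by at least $\ex^{\lambda-\eta}$. After at most $1+\log\kappa/(\lambda-\eta)$ consecutive successes we have $|\Pi Y|>r$.

At the end, $Y\in\rho O$ for some $\rho\leq r$, and $|\Pi Y|>r$. Hence $\Theta\in K$. The total time is at most $CN$. By the Markov property, all stages succeed with probability at least $\ex^{-C/h-p_1N}$. This exceeds $\ex^{-pN}$ for large $\kappa$.
\end{IEEEproof}

\begin{lemma}\label{le:mc}
Let $\Phi$ be a Markov chain, $W$ a measurable set, and $M\geq1$ an integer.
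\begin{enumerate}
\item Let $V\geq0$ satisfy $\E_x[V(\Phi(1))]\leq\vartheta V(x)+b$ on $W$, with $0<\vartheta<1$ and $b\geq0$. Let $V\geq V_*>0$ outside $W$. Then, for $x\in W$,
\begin{equation}\label{eq:exit}
\Pb_x(T_{W^c}\leq M)\leq\frac{V(x)+Mb}{(1-\vartheta)V_*}.
\end{equation}
\item Let $O\subset W$ and $K\cap W=\emptyset$. Suppose that $\Pb_x(T_O\leq R)\geq q$ on $K$, and $\Pb_x(T_{W^c}>M)\geq1/2$ on $O$. Then every stationary law $\nu$ satisfies
\begin{equation}\label{eq:count}
\nu(W)\geq\frac{qM}{2R}\,\nu(K).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The numbers $w_k=\E_x[V(\Phi(k));T_{W^c}\geq k]$ satisfy $w_{k+1}\leq\vartheta w_k+b$. Hence $w_k\leq\vartheta^kV(x)+b/(1-\vartheta)$. Now sum the inequalities $\Pb_x(T_{W^c}=k)\leq w_k/V_*$.

2) Start the chain from $\nu$. Let $E_j$ be the event that $\Phi(j)\notin W$ and $\Phi(j+1),\dots,\Phi(j+M)\in W$. All these events have the same probability. With probability at least $q\nu(K)/2$, the chain starts in $K$, enters $O$ by time $R$, and then stays in $W$ for $M$ steps. In that case $E_j$ occurs, where $j\leq R-1$ is the last time before $T_O$ at which the chain is outside $W$. Hence $R\,\Pb(E_0)\geq q\nu(K)/2$. The events $E_0,\dots,E_{M-1}$ are disjoint, and each implies $\Phi(M)\in W$. Hence $\nu(W)\geq M\,\Pb(E_0)$.
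\end{IEEEproof}

\begin{lemma}\label{le:trap}
Let $0<p_1<c_z$. For every sufficiently small $r>0$, the following hold for all $x$ with $d(x,z)\leq r/2$.
\begin{enumerate}
\item For large $\kappa$ and small $h$, the process stays within distance $r$ of $z$ for $\lceil\ex^{p_1N}\rceil$ steps with probability at least $1/2$.
\item If $\xi=0$ and $h$ is small, the process converges to $z$ exponentially fast with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix $p\in(p_1,c_z)$. For $|u|\leq1$, put $g=f_\rho(u)\alpha+\beta\xi$. If $p\beta\leq a$, then
\[
|u+hg|^{p/h}\leq\ex^{p|g|}\leq\ex^{C|\alpha|+a|\xi|},
\]
and the right-hand side is integrable. Let $h,\rho,\beta\to0$ and let unit vectors $u$ converge to $u_*$. Then
\[
|u+hg|^{p/h}=\big(1+2hu^\top g+h^2|g|^2\big)^{p/(2h)}\to\ex^{p\,q_z(u_*)^\top\alpha}.
\]
By dominated convergence, compactness of the sphere and Lemma~\ref{le:index}, there are $\vartheta\in(0,1)$ and $r_0>0$ such that, for $h,\rho,\beta\leq r_0$,
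\begin{equation}\label{eq:mom}
\E\big[|u+hg|^{p/h}\big]\leq
\begin{cases}\vartheta,&|u|=1,\\ C,&|u|\leq1.\end{cases}
\end{equation}

Let $r\leq r_0$, $\kappa\geq r^{-2}$ and $V(Y)=|Y|^{p/h}$. For $|Y|\leq r$, apply \eqref{eq:mom} with $\rho=\max\{|Y|,1/(\kappa r)\}$. This gives the drift inequality of Lemma~\ref{le:mc} on $W=\{|Y|\leq r\}$, with $b=C(\kappa r)^{-p/h}$ and $V_*=r^{p/h}$. By \eqref{eq:exit}, the probability of leaving $W$ within $M$ steps is at most
\[
C2^{-p/h}+CM\,r^{-2p/h}\ex^{-pN}.
\]
For $M=\lceil\ex^{p_1N}\rceil$, this tends to $0$ as $\kappa\to\infty$ and $h\to0$.

If $\xi=0$, take $\rho=|Y|$ throughout. Then $\vartheta^{-k}V(Y(k))$, stopped on leaving $W$, is a non-negative supermartingale. The probability of ever leaving $W$ is thus at most $2^{-p/h}$. The supermartingale is almost surely bounded, so $Y(k)\to0$ exponentially fast on the event that $W$ is never left.
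\end{IEEEproof}

\section{Proof of Theorem~\ref{th2}}\label{ap:th2}
\begin{IEEEproof}
By Assumption~\ref{as4}, condition \eqref{eq:nr} holds for all small $\tau$, so $\nu$ is unique. Fix $\eta>0$. The inequalities below hold for large $\kappa$ and small $h$. In this limit $N\to\infty$, so $CN=\ex^{o(N)}$.

Let $O$ be admissible, and let $A'$ be a Borel set whose boundary does not meet $Z$. We claim that
\begin{equation}\label{eq:reach}
\Pb_x(T_O\leq CN)\geq\ex^{-(c(A')+\eta)N},\qquad x\in A'.
\end{equation}
For each $z\in A'\cap Z$, take the open ball of the radius given by Lemma~\ref{le:esc} with $p=c_z+\eta/2$. The part of the closure of $A'$ outside these balls is a compact subset of $X\setminus Z$. There \eqref{eq:reach} follows from \eqref{eq:move}. Inside a ball, use Lemma~\ref{le:esc}, the strong Markov property, and then \eqref{eq:move}.\\[1mm]
{\bf Proof of \eqref{eq:m1}:} Apply \eqref{eq:reach} with $A'=X\setminus A$ and with $O$ the interior of $A$. After the first step the process is either in $A$ or in $A'$. Repeated trials of length at most $CN$ then give
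\[
\sup_x\E_x[T_A]\leq1+CN\ex^{(c(X\setminus A)+\eta)N}.
\]
If $c(X\setminus A)=0$, the lower bound follows from $T_A\geq1$. Otherwise, choose $z\in Z\setminus A$ with $c_z=c(X\setminus A)$. A small ball around $z$ misses $A$, so Lemma~\ref{le:trap} gives $\E_z[T_A]\geq\frac12\ex^{p_1N}$ for any fixed $p_1\in(0,c_z)$.\\[1mm]
{\bf Proof of \eqref{eq:m2}:} For the stationary process, the probability of $T_O\leq CN$ is at most $CN\nu(O)$. Hence \eqref{eq:reach} yields
\begin{equation}\label{eq:cmp}
\nu(A')\leq CN\ex^{(c(A')+\eta)N}\nu(O).
\end{equation}
Fix a compact set $K_0=-K_0\subset X\setminus Z$ with non-empty interior. By Theorem~\ref{th1}, $\nu(K_0)>0$. Apply \eqref{eq:cmp} to $A$ and the interior of $K_0$, and then to $K_0$ and the interior of $A$. We obtain
\[
\frac{\ex^{-\eta N}}{CN}\leq\frac{\nu(A)}{\nu(K_0)}\leq CN\ex^{(c(A)+\eta)N}.
\]
If $c(A)>0$, choose $z\in A\cap Z$ with $c_z=c(A)$, and fix $p_1\in(0,c_z)$. Let $W\subset A\setminus K_0$ be a small closed ball around $z$, and let $O$ be the open ball of half its radius. By \eqref{eq:move}, Lemma~\ref{le:trap} and \eqref{eq:count},
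\[
\frac{\nu(A)}{\nu(K_0)}\geq\frac{h}{2C}\,\ex^{-C/h}\ex^{p_1N}=\ex^{(p_1+o(1))N}.
\]
Since $\eta$ and $p_1$ are arbitrary, in all cases
\[
\nu(A)=\nu(K_0)\,\ex^{(c(A)+o(1))N}.
\]
The set $X$ is regular as well, and $\nu(X)=1$. Dividing the estimate for $A$ by the estimate for $X$ proves \eqref{eq:m2}.
\end{IEEEproof}

\section{Proof of Corollary~\ref{co1}}
\begin{IEEEproof}
The only binary state in $S_z(\gamma)$ is $z$. If $z$ is preferred, Lemma~\ref{le:index} gives $c(X)=c_z>0$ and $c(X\setminus S_z(\gamma))=0$. The first statement then follows from Theorem~\ref{th2}.

If $L_\mu\succ0$, the second statement follows from the first and Lemma~\ref{le:pref}(a). Otherwise $c_0=0$, because $L_0(\mu)=\Psi'(0)L_\mu$. Then $c(X\setminus S_0(\gamma))=c(X)$, and \eqref{eq:m2} gives the exponent $0$.

For the third statement, use \eqref{eq:gauss}. Every unit vector has $u_e^2\leq2$, which gives the lower bound. For the normalized projection of a coordinate vector on $H$, each non-zero $u_e^2$ equals $n/(n-1)>1$, which gives the upper bound.
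\end{IEEEproof}

\section{Proof of Proposition~\ref{pr1}}
\begin{IEEEproof}
{\bf Construction:} For $j\geq1$, put $l_j=10^{-j}$, $x_j=\pi-3l_j$ and $W_j=[x_j-l_j,x_j+l_j]$. Add a margin of length $l_j/100$ on each side of $W_j$ to obtain an interval $[s_j,t_j]$. These intervals are disjoint and lie in $(2,\pi)$. Put $t_0=2$ and $\kappa_0=1$. On $[0,2]$, let $\Psi$ be a unimodal $C^1$ function with maximum $1$ such that
\[
\Psi(0)=0<\Psi'(0),\qquad\Psi(2)=\tfrac14,\qquad\Psi'(2)=0.
\]
Proceed inductively. Set $\Psi=1/(4\kappa_{j-1})$ on $[t_{j-1},s_j]$. By dominated convergence, we can choose $\kappa_j\geq100\kappa_{j-1}$ with
\begin{equation}\label{eq:int}
\int_0^{s_j}\frac{dx}{1+2\kappa_j\Psi(x)}<\frac{l_j}{200}.
\end{equation}
Set $\Psi=1/(4\kappa_j)$ on the left third of $W_j$ and at $t_j$, and set $\Psi=1/\kappa_j$ on the right third. Fill the middle third and the two margins with monotone cubics having zero end slopes. The slopes on $[s_j,t_j]$ are $O(1/(\kappa_{j-1}l_j))$, which tends to $0$. So $\Psi$ extends to a function that satisfies Assumption~\ref{as1}, with $\Psi'(\pi)=0$.

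Fix $j$ and $\kappa=\kappa_j$; constants may now depend on $j$. Write $l=l_j$, $W=W_j$ and $\psi=2\kappa\Psi$. The increment of $x=\theta_1-\theta_2$ is $\tau$ times a variable with law $\mathcal N(1-\psi(x),1+\psi(x)^2)$. We have $\psi=1/2$ on the left third of $W$, $\psi=2$ on the right third, and $\psi\leq1/2$ on $[t_j,2\pi]$. Let $O=\{|x-x_j|<l/2\}$.\\[1mm]
{\bf Entering $O$:} In the time variable $k\tau$, the system of Lemma~\ref{le:track}, with $\rho=1$ and $D=H$, is $\dot x=1-v\psi(x)$. The cost per unit time is $(v-1)^2/2$, and the exponent in that lemma is the cost divided by $\tau$. Use $v=-1$ on $[0,s_j]$ and on the two margins, and use $v=1$ elsewhere. From any point in the closure of $W^c$, the solution moves in the positive direction around the circle and enters $O$. By \eqref{eq:int}, the cost is less than $2(l/200+2l/100)=l/20$. Lemma~\ref{le:track} and the covering argument of Lemma~\ref{le:cover} give, for small $\tau$,
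\[
\Pb_x(T_O\leq C/\tau)\geq\ex^{-l/(20\tau)},\qquad x\notin W.
\]
{\bf Staying in $W$:} Lift $x$ to $\R$ and let $V(x)=\cosh((x-x_j)/(5\tau))$. On the right third of $W$, one step multiplies the mean of the larger exponential in $V$ by $\ex^{-1/5+1/10}$. On the left third the factor is $\ex^{-1/10+1/40}$. The smaller exponential contributes at most a constant. On the middle third, the mean of $V$ after one step is at most $C\ex^{l/(15\tau)}$. So \eqref{eq:exit} applies with
\[
\vartheta=\ex^{-3/40},\qquad b=C\ex^{l/(15\tau)},\qquad V_*=\tfrac12\ex^{l/(5\tau)}.
\]
On $O$ we have $V\leq\ex^{l/(10\tau)}$. With $M=\lceil\ex^{l/(10\tau)}\rceil$, the bound in \eqref{eq:exit} tends to $0$ uniformly on $O$. Finally, \eqref{eq:count} with $K=W^c$ gives
\[
\nu(W^c)\leq(2C/\tau)\,\ex^{-l/(20\tau)}\to0.
\]
Since $W\subset[\pi-4l,\pi]$, the claim follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th3}}
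We first show that an unstable binary state repels the process from every direction.

\begin{lemma}\label{le:rep}
In the setting of Theorem~\ref{th3}, let $L_z(\mu)$ have a negative eigenvalue. There are $r>0$ and a compact set $K\subset X\setminus Z$ such that, for small $h$, $\Pb_x(T_K<\infty)\geq1/2$ whenever $0<d(x,z)\leq r$.
\end{lemma}

\begin{IEEEproof}
Use \eqref{eq:cone} with $v=\mu$, and put $O=\{y\in\mathcal C^\circ:|y|>2\}$. By Appendix~\ref{ap:th1}, almost surely $Y(k)\neq0$ for all $k$. We divide time into blocks. In each block we use \eqref{eq:scaled} with $\rho$ equal to the initial value of $|Y|$.

\emph{Blocks that start in $\mathcal C$.} Choose $t$ with $\ex^{\lambda t}=3$, and let the block have $\lceil t/h\rceil$ steps. Since $3/\sqrt2>2$, the map $\ex^{-tL_z(\mu)}$ sends the unit vectors of $\mathcal C$ into a compact subset of $O$. Let $3\delta$ be its distance from $H\setminus O$. Let $\bar y$ solve \eqref{eq:scaled} with $\alpha(k)$ replaced by $\mu$. For small $h$ and $\rho$, it is bounded and ends within $\delta$ of that compact set. By the discrete Gronwall inequality,
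\[
|y(k)-\bar y(k)|\leq C\max_{j\leq k}\Big|h\sum_{i<j}f_\rho(y(i))(\alpha(i)-\mu)\Big|.
\]
Stop the martingale on the right when $|y-\bar y|$ first exceeds $\delta$. It then has at most $C/h$ conditionally Gaussian increments, each of variance at most $Ch^2$. Apply the exponential maximal inequality to each coordinate. We obtain $c>0$, independent of $\rho$ and $h$, such that the block ends in $O$ with probability at least $1-\ex^{-c/h}$.

\emph{Blocks that start outside $\mathcal C$.} Fix a unit vector. By Lemma~\ref{le:ctrl}, some control $v$ steers it, in the linear system, to a point $y$ with $\Pi y\neq0$. For the controls $v_s=\mu+s(v-\mu)$, the end value of $\Pi y$ is an analytic function of $s$ that does not vanish at $s=1$. It is therefore non-zero for all small $s>0$. By convexity, $J(v_s)\leq sJ(v)$ for $s\leq1$. If $v_s$ is followed by the control $\mu$, which costs nothing, the solution eventually enters $O$. So every unit vector can be steered into $O$ at a cost less than $c/3$. For small $h$ and $\rho$, Lemma~\ref{le:cover} gives a block of at most $C/h$ steps that ends in $O$ with probability at least $\ex^{-c/(3h)}$.

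Fix $r$ so small that both estimates hold for $\rho\leq r$, and that $K=z+\{r\leq|Y|\leq6r\}$ does not meet $Z$.

\emph{Loss in a block.} Projecting $Y(k+1)$ on the direction of $Y(k)$ gives $|Y(k+1)|\geq|1+hg|\,|Y(k)|$. Here $g$ is conditionally Gaussian with bounded mean and variance, because $\|F(z+Y)\|\leq C|Y|$. Unless $hg\in[-2,-\frac12]$, we have $|1+hg|^{-1/2}\leq1+2h|g|$. On that interval, for small $h$, the law of $hg$ has density at most $Ch$. Hence $\E[|1+hg|^{-1/2}]\leq1+Ch$. For a block leading from $Y$ to $Y'$, it follows that $\E[(|Y|/|Y'|)^{1/2}]\leq C$. The loss $\ell=(\log_2(|Y|/|Y'|))^+$ therefore satisfies $\E[\ell^2]\leq C$.

\emph{Exit.} Define the non-negative function
\[
U(Y)=\big(\log_2(2r/|Y|)\big)^++\ex^{c/(2h)}\,1_{\{Y\notin\mathcal C\}}.
\]
Let $0<|Y|\leq r$. If $Y\in\mathcal C$, a successful block lowers $U$ by at least $1$, and a failed block raises it by at most $\ell+\ex^{c/(2h)}$. By the Cauchy--Schwarz inequality, the expected change is at most $-1+C\ex^{-c/(2h)}$. If $Y\notin\mathcal C$, the expected change is at most $C-\ex^{c/(2h)}\ex^{-c/(3h)}$. For small $h$, both bounds are below $-1/2$. Hence the number of blocks until one ends with $|Y|>r$ has finite mean. In particular, $T=\min\{k:|Y(k)|>r\}$ is finite almost surely.

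\emph{Overshoot.} Given the present state, the increment $\Delta$ of $Y$ is Gaussian. For small $h$ its mean has norm at most $r$. Let $s^2\leq Ch^2$ be the largest eigenvalue of its covariance, and let $g_i$ denote a standard Gaussian vector in $\R^i$. For small $h$,
\begin{align*}
\Pb(|\Delta|>5r)&\leq\Pb(s|g_{n-1}|>4r)\\
&\leq\tfrac12\Pb(s|g_1|>3r)\leq\tfrac12\Pb(|\Delta|>2r).
\end{align*}
For $|Y|\leq r$, this gives $\Pb(|Y+\Delta|>6r)\leq\frac12\Pb(|Y+\Delta|>r)$. Summing over the values of $T$, we get $\Pb(|Y(T)|>6r)\leq1/2$. So $\Theta(T)\in K$ with probability at least $1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th3}]
By Appendix~\ref{ap:th1}, the process started outside $Z$ almost surely remains outside $Z$.

Let $z$ be preferred, and let $\mathcal A$ be the event of exponential convergence to $z$. By Lemma~\ref{le:trap}, $\Pb_x(\mathcal A)\geq1/2$ on an open ball $O$ around $z$. Apply Lemma~\ref{le:rep} at each of the other binary states. Let $K'$ be the union of the resulting compact sets and of the complement of all the open balls around the points of $Z$. This is a compact subset of $X\setminus Z$ that does not depend on $h$. By \eqref{eq:move} for $K'$ and $O$, we obtain, for small $h$,
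\[
\inf_{x\notin Z}\Pb_x(\mathcal A)\geq\tfrac14\ex^{-C/h}>0.
\]
The event $\mathcal A$ is invariant under time shifts. By L\'evy's zero--one law, $\Pb_{\Theta(k)}(\mathcal A)$ converges almost surely to its indicator. Hence $\mathcal A$ has probability one.

Now let $L_z(\mu)$ have a negative eigenvalue, and take $K$ from Lemma~\ref{le:rep}. Let $\mathcal B_j$ be the event that $\Theta(k)\to z$ and that $\Theta(k)\notin K$ for all $k\geq j$. On $\mathcal B_j$, the conditional probability of $\mathcal B_j$ given the past is eventually at most $1/2$, by Lemma~\ref{le:rep}. L\'evy's law gives $\Pb_x(\mathcal B_j)=0$. The union of these events is $\{\Theta(k)\to z\}$, which proves the second statement.

The final assertion follows from Lemma~\ref{le:pref}(a) and the identity $L_0(\mu)=\Psi'(0)L_\mu$.
\end{IEEEproof}

%=====================================================================
\end{document}
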